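# Overlap-Corrected Coded Robust Aggregation: How Much Can Coding Help under Byzantine Attacks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded robust aggregation, each data subset is stored on $d$ devices on average, each device sends one coded gradient, and the server combines the messages by a robust rule that ignores who sent them. We ask how small the solution error of this architecture can be when the encoder is chosen freely. For a Byzantine fraction $\alpha$ and heterogeneity $\beta$, known techniques give a squared error of order $\alpha^2\beta^2$ or $\alpha\beta^2/d$. We show that the answer is $\alpha^2\beta^2/d$. In the proposed method, each device clips its coded gradient and cancels the clipping bias using the data it shares with other devices. For $d\ge1/\alpha$, this attains $O(\alpha^2\beta^2/d)$ in every dimension under mean-square heterogeneity, where every linear gradient code has error $\Omega(\alpha\beta^2/d)$ with any decoder. Under pointwise heterogeneity, a higher-order correction attains the same bound for every $d$, up to a factor $\log^5(1/\alpha)$. Conversely, in large systems, every allocation and every memoryless encoder has error $\Omega(\alpha^2\beta^2/d)$ if the server uses the median, or any symmetric rule on quantized messages.

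## I. Introduction

In distributed learning (DL), a server trains a model from gradients computed by $N$ devices. If a fraction $\alpha$ of the devices is Byzantine, training may stop short of a stationary point. The squared gradient norm that remains is the solution error. It grows with the heterogeneity $\beta$ of the data subsets. Defenses fall into two groups.

The first group replaces averaging by a robust rule [2]–[7]. When heterogeneity is bounded in mean square, the optimal error without redundancy has order $\alpha\beta^2$ [5], [6]. When it is bounded pointwise, minimum diameter averaging gives $O(\alpha^2\beta^2)$ [7].

The second group stores each subset on $d$ devices. DRACO recovers the gradient exactly with $d=2\alpha N+1$ [8], and interaction together with computation at the server roughly halves this [9]. At lower redundancy, majority votes among identified devices can precede aggregation [10], [11]. For adversarial stragglers, linear expander codes have squared decoding error of order $\alpha/d$ [12], which governs the error of gradient descent [13].

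Li, Xiao and Skoglund [1] joined the two groups in CRA-DL. Devices send sums of gradients over a pair-wise balanced allocation [14], and the server applies a robust bounded aggregation (RBA) rule. The purpose of coding there is to bring the honest messages closer together. Their successor method LAD [15] stores the whole dataset on every device and redraws the tasks in each iteration. Its squared aggregation error is $O(\kappa\beta^2/d)$, where the robustness coefficient $\kappa$ has order $\alpha$ at best. Both methods fix a linear encoder, which leaves a basic question: *how much can the best encoder help a server that only aggregates?*

We answer it with overlap-corrected coded robust aggregation (OC-CRA). A device cannot tell how far its own coded gradient is from the global gradient. However, its overlaps with the other devices reveal how far *theirs* are. It can therefore estimate the bias that clipping causes across the whole system, and subtract it. The contributions are as follows.

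1. We construct nonlinear encoders whose messages all have norm of order $\beta/\sqrt d$, while their average remains a descent direction down to gradients of order $\alpha\beta/\sqrt d$ (Theorem 1). Logarithmic factors enter when $d<1/\alpha$.
2. We prove a matching lower bound for arbitrary allocations and encoders (Theorem 2).
3. We deduce the optimal solution error up to constants for $d\ge1/\alpha$. Under the heterogeneity assumption of [1], we obtain it for every $d$ up to a factor $\log^5(1/\alpha)$ (Corollary 1).

These results relate to earlier work in three ways.

1. The gain over [1], [12], [15] requires nonlinearity. Under mean-square heterogeneity, no linear code improves on $\alpha\beta^2/d$ (Proposition 1). The gain also requires many more subsets than devices.
2. Clipping is an established defense [4], but its bias limits how small the radius can be. Our corrections adapt the bootstrap [16] and the higher-order jackknife [17], [18]. Here the overlaps of a fixed allocation replace resampling, and the data are worst-case.
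3. The analysis uses Hoeffding's decomposition [19]. The lower bound uses a weighted relative of the variance-drop inequality [19], [20].

Section II gives the problem model and Section III the method. Section IV contains the upper and lower bounds, Section V a worked example, and Section VI the conclusions.

## II. Problem Model

The data are divided into $M$ subsets with differentiable losses $f_k:\mathbb R^D\to\mathbb R$, and the objective is
$$F(\mathbf x)=\frac1M\sum_{k=1}^M f_k(\mathbf x).$$
This is the objective of [1] divided by $M$. At a given iterate, write $\mathbf g_k=\nabla f_k(\mathbf x^t)$ and $\bar{\mathbf g}=\nabla F(\mathbf x^t)$.

Before training, each device receives $r$ subsets. The replication factor is $d=Nr/M\ge1$. A *scheme* consists of this allocation, an encoder for each device, an aggregation rule $A$, and learning rates $\gamma^t\ge0$. The encoder of device $i$ is a fixed function that maps the gradients of its subsets to a message $\mathbf z_i\in\mathbb R^D$.

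In each iteration, an attacker with full knowledge replaces up to $\alpha N$ messages, where $0<\alpha<1/2$ and $\alpha N$ is an integer. The server applies $A$ to obtain $\hat{\mathbf g}^t$ and sets
$$\mathbf x^{t+1}=\mathbf x^t-\gamma^t\hat{\mathbf g}^t.\tag{1}$$
The Byzantine set may stay fixed or change arbitrarily, so the random identities of [1] are a special case.

The *solution error* of a scheme is the supremum of $\liminf_t\|\nabla F(\mathbf x^t)\|^2$ over all attacks and all losses satisfying the assumptions of Section IV.

## III. The Proposed Method: OC-CRA

Let $d\ge2$ be an integer and let $N=dq$. Arrange the devices in $d$ layers of $q$ devices. Subset $k$ is stored on device $h_a(k)\in[q]$ of each layer $a$. The allocation is *$w$-wise balanced* if, for uniformly random $k$, any $w$ or fewer of $h_1(k),\dots,h_d(k)$ are independent and uniform. For $w\ge2$, two devices in different layers share $r^2/M$ subsets, as in [1].

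Taking all $q^d$ tuples always gives such an allocation. If $q\ge d$ is a prime power, evaluating the polynomials of degree less than $w$ over $\mathbb F_q$ at $d$ points gives one with $M=q^w$.

For a set $I$ of at most $w$ devices in distinct layers, let $\boldsymbol\mu_I$ be the average gradient of the subsets that all of them hold. Every member of $I$ can compute it. Up to scaling, $\boldsymbol\mu_i$ is the coded gradient of [1]. For a radius $\tau>0$, define the smooth clipping map
$$\psi(\mathbf v)=\frac{\mathbf v}{\sqrt{1+\|\mathbf v\|^2/\tau^2}}.$$

The **pair-wise encoder** uses a 4-wise balanced allocation and sends
$$\mathbf z_i=\psi(\boldsymbol\mu_i)-\frac1{N-q}\sum_{j}\psi(\boldsymbol\mu_{ij}-\boldsymbol\mu_i),\tag{2}$$
where $j$ ranges over the devices outside the layer of $i$. This takes $O(rdD)$ operations and no extra gradient evaluations.

The **order-$m$ encoder** uses a $2m$-wise balanced allocation. Let $\mathbf y_{i,l}$ be the average of $\psi(\boldsymbol\mu_I)$ over all sets $I\ni i$ of $l$ devices in distinct layers. Device $i$ extrapolates this sequence to $l=0$ and sends
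$$\mathbf z_i=\sum_{l=1}^m(-1)^{l-1}\binom ml\mathbf y_{i,l}.\tag{3}$$

As in [1], the server may use an RBA rule.

**Definition 1 (RBA rules [2]).** A rule is an RBA rule with constant $C_\alpha$ if its output is always within $C_\alpha R$ of the mean of the $(1-\alpha)N$ honest messages. Here $R$ is the largest distance from an honest message to that mean.

For example, minimum diameter averaging has error at most $2\alpha/(1-\alpha)$ times the diameter of the honest messages [7], so $C_\alpha\le4\alpha/(1-\alpha)$. The server may instead use the *projected mean*, which projects each message onto the ball of radius $2\tau$ about the origin and then averages [4]. Set
$$\theta=\begin{cases}\alpha+C_\alpha&\text{for an RBA rule},\\ \alpha&\text{for the projected mean}.\end{cases}$$

**Algorithm 1 (OC-CRA).** In each iteration:

1. The server broadcasts $\mathbf x^t$.
2. Each honest device computes its gradients and forms (2) or (3).
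3. The device sends the result, optionally rounding each coordinate toward zero to a multiple of $\theta\tau/\sqrt D$.
4. The server aggregates the messages and applies (1).

## IV. Performance Analysis

We use the following assumptions, with $L$ and $\beta>0$ known.

**Assumption 1.** For all $\mathbf x,\mathbf x'$, $F(\mathbf x')\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf x'-\mathbf x\rangle+\frac L2\|\mathbf x'-\mathbf x\|^2$.

**Assumption 2.** Heterogeneity is bounded at every $\mathbf x$ in one of two forms:

- (a) *mean square:* $\frac1M\sum_k\|\nabla f_k(\mathbf x)-\nabla F(\mathbf x)\|^2\le\beta^2$;
- (b) *pointwise:* $\|\nabla f_k(\mathbf x)-\nabla F(\mathbf x)\|\le\beta$ for every $k$.

Form (b) is used in [1]. It implies form (a), which is used in [15].

**Assumption 3.** $F\ge F^*$ for some finite $F^*$.

### A. Convergence

Write $\bar{\mathbf z}=\frac1N\sum_i\mathbf z_i$ and $\Gamma(\mathbf v)=\|\mathbf v\|\min\{\|\mathbf v\|,\tau\}$. The first two lemmas show that, before rounding and attack, there is a vector $\mathbf G$ such that
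$$\max_i\|\mathbf z_i\|\le2\tau,\qquad\|\bar{\mathbf z}-\mathbf G\|\le\theta\tau,\qquad\langle\mathbf G,\bar{\mathbf g}\rangle\ge\max\{\|\mathbf G\|^2,\tfrac12\Gamma(\bar{\mathbf g})\}.\tag{4}$$

**Lemma 1.** Under Assumption 2(a), the pair-wise encoder satisfies (4) with
$$\tau^2=\frac{4\beta^2}d+\frac{2\beta^2}{\theta d^2}.$$

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $\theta<1$, $m=\lceil\log_2(1/\theta)\rceil$ and $d\ge128m^5$. Under Assumption 2(b), the order-$m$ encoder satisfies (4) with $\mathbf G=\psi(\bar{\mathbf g})$ and
$$\tau^2=\frac{128m^5\beta^2}d.$$

*Proof.* See Appendix B. ∎

**Remark 1.** Linear encoders cannot bring the messages this close. Suppose that $\mathbf z_i=\sum_kB_{ik}\mathbf g_k$, that $\bar{\mathbf z}=\bar{\mathbf g}$ identically, and that $r\le M/2$. Some device $i$ has $\sum_kB_{ik}\ge1$. Give its subsets the gradient $\beta\mathbf e_1$ and all other subsets the gradient $-\frac{r}{M-r}\beta\mathbf e_1$. Then $\bar{\mathbf g}=0$ and $\|\mathbf z_i-\bar{\mathbf z}\|\ge\beta$. Thus the worst-case radius stays at least $\beta$ until each device holds half of the data.

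**Theorem 1 (Convergence of OC-CRA).** Suppose that Assumptions 1 and 3 hold, the encoder satisfies (4), $\theta\le1/24$, and $\gamma^t=\gamma\in(0,\frac1{4L}]$. Under every attack, with or without rounding,
$$\frac1{T+1}\sum_{t=0}^T\Gamma(\nabla F(\mathbf x^t))\le\frac{8(F(\mathbf x^0)-F^*)}{\gamma(T+1)}+360\,\theta^2\tau^2.\tag{5}$$
The solution error is at most $360\theta^2\tau^2$. In the settings of Lemmas 1 and 2, this is respectively
$$O\!\left(\frac{\theta^2\beta^2}d+\frac{\theta\beta^2}{d^2}\right)\qquad\text{and}\qquad O\!\left(\frac{\theta^2\beta^2\log^5(1/\theta)}d\right),$$
with absolute constants.

*Proof.* Rounding moves each message by at most $\theta\tau$ and keeps it in the ball of radius $2\tau$. The projected mean is within $4\alpha\tau$ of the mean of the $N$ intended messages. An RBA rule is within $4C_\alpha\tau$ of the honest mean, which is within $4\alpha\tau$ of the mean of the $N$ intended messages. In both cases, (4) gives
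$$\|\hat{\mathbf g}^t-\mathbf G\|\le\varepsilon:=6\theta\tau\le\tau/4.$$

Let $s=\|\bar{\mathbf g}\|$ and $\Gamma=\Gamma(\bar{\mathbf g})$. Assumption 1 and (4) yield
$$\begin{aligned}F(\mathbf x^{t+1})-F(\mathbf x^t)&\le-\gamma\langle\mathbf G,\bar{\mathbf g}\rangle+\gamma\varepsilon s+L\gamma^2(\|\mathbf G\|^2+\varepsilon^2)\\&\le\gamma\left(-\tfrac38\Gamma+\varepsilon s+\tfrac14\varepsilon^2\right).\end{aligned}$$
We have $\varepsilon s\le\Gamma/4+\varepsilon^2$. This follows from Young's inequality if $s\le\tau$, and from $\varepsilon\le\tau/4$ otherwise. Hence the right-hand side is at most $\gamma(-\Gamma/8+5\varepsilon^2/4)$, and summing over $t$ proves (5).

Finally, $360\theta^2\tau^2<\tau^2$, and $\Gamma(\mathbf v)=\|\mathbf v\|^2$ whenever $\Gamma(\mathbf v)\le\tau^2$. This gives the bound on the solution error. ∎

**Remark 2.** A missing message can be replaced by zero. Theorem 1 therefore also holds for a fraction $\alpha$ of adversarial stragglers.

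### B. Lower Bounds

Both lower bounds use the following reduction.

**Lemma 3.** Let $u^+,u^-\in\mathbb R^M$ have means at least $\varepsilon$ and at most $-\varepsilon$, respectively, where $\varepsilon>0$. Suppose that both configurations $\mathbf g_k=u_k^\pm\mathbf e_1$ satisfy the inequality in Assumption 2. Suppose also that, under suitable attacks, the first coordinates of the two outputs of $A$ are both positive or both nonpositive. Then some losses satisfying Assumptions 1–3, attacked by a fixed set of devices, give $\|\nabla F(\mathbf x^t)\|\ge\varepsilon$ for all $t$.

*Proof.* See Appendix C. ∎

Let $K$ be the set of subsets held by at most $2d$ devices. By Markov's inequality, $|K|\ge M/2$. The next proposition serves only as a benchmark. It carries the usual argument for $M=N$ (see [12]) over to arbitrary $M$.

**Proposition 1 (Linear encoders).** Let $\alpha N\ge2d$. Under Assumption 2(a), every scheme with $\mathbf z_i=\sum_kB_{ik}\mathbf g_k$ has solution error at least $\alpha\beta^2/(16d)$, even if $A$ uses the identities of the senders.

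*Proof.* Let $P$ be the orthogonal projection onto the span of the rows of $B$ and the all-ones vector. Put $n=\lfloor\alpha N/(2d)\rfloor\ge\alpha N/(4d)$. Let $y$ be the sum of $n$ standard basis vectors with independent uniform indices in $K$, and put $u=Py$.

The mean of $u$ is $n/M$, and $Bu=By$ has at most $\alpha N$ nonzero entries. Since $\operatorname{tr}P\le N+1$,
$$\mathbb E\|u\|^2\le\frac{n(N+1)+n(n-1)}{|K|}\le\frac{4nN}M.$$
Fix an outcome with $\|u\|^2\le4nN/M$ and rescale $u$ to have mean square $\beta^2$. Its squared mean is then at least $n\beta^2/(4N)\ge\alpha\beta^2/(16d)$. For both $u$ and $-u$, the attacker can make every message zero. Lemma 3 applies. ∎

**Remark 3.** When $M=N$, take $u$ to be a multiple of the indicator of $n$ subsets in $K$. Devices holding none of them cannot distinguish $u$ from $-u$, so the bound $\Omega(\alpha\beta^2/d)$ holds for nonlinear encoders too. The improvement under Assumption 2(a) thus needs both nonlinearity and a finer division of the data.

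We now turn to arbitrary encoders. Symmetry of $A$ alone does not hide identities, because a real number can carry the sender's index in its digits. We therefore limit how finely the server distinguishes messages.

**Definition 2 (Resolution).** Let $\mathcal Z$ be the set of messages that honest devices can send under Assumption 2(b). A scheme has *resolution $Q$* if $\mathcal Z$ can be split into at most $Q$ cells with the following property. On $\mathcal Z^N$, the numbers of messages in the cells determine whether the first coordinate of the output of $A$ is positive.

This covers:

- every symmetric rule with $Q$ possible messages;
- every coordinate-wise symmetric rule with $Q$ levels per coordinate;
- the coordinate-wise (lower) median with arbitrary unquantized messages, for which $Q=2$;
- OC-CRA with rounding and the projected mean, for which $Q\le4\sqrt D/\alpha+1$.

In the hard instance, each device sees the global gradient only through its own offset. The difficulty is that the other devices observe this offset through their overlaps, so the messages are dependent. We mask it with noise on pairs of devices, mask that noise with noise on triples, and so on. The next lemma controls the remaining dependence.

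**Lemma 4.** Let $V\supseteq[N]$ be finite and let $b\ge2$ be an integer. For nonempty $S\subseteq V$ with $|S|\le b$, let $U_S\sim\mathcal N(0,b^{-|S|})$ be independent. For $i\in[N]$, let $\Phi_i$ be a square-integrable $\mathbb R^Q$-valued function of $U_{\{i\}}$ and of the sums
$$U_S+U_{S\cup\{i\}},\qquad i\notin S,\quad 1\le|S|<b.$$
Let $\mathbb E_i$ integrate out all $U_S$ with $i\in S$. Then
$$\mathbb E\Big\|\sum_{i=1}^N(\Phi_i-\mathbb E_i\Phi_i)\Big\|^2\le2b(b+1)\sum_{i=1}^N\mathbb E\|\Phi_i\|^2.$$

*Proof.* See Appendix D. ∎

**Theorem 2 (Limit of coded robust aggregation).** Consider any scheme of resolution $Q$, with any number of subsets, any allocation and any encoders. If $N\ge5000\,Qd^2/\alpha^2$, then there are losses satisfying Assumptions 1, 2(b) and 3, and an attack by a fixed set of devices, such that
$$\|\nabla F(\mathbf x^t)\|^2\ge\frac{\alpha^2\beta^2}{12800\,d}\qquad\text{for all }t.$$

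*Proof.* Put $b=\lfloor2d\rfloor$ and $c=\alpha/(4\sqrt b)$. For $k\in K$, enlarge the set of devices holding $k$ to a set $T_k$ of size $b$, using dummy labels private to $k$. Take the variables of Lemma 4 on the set of all labels, and define
$$Y_k=\sum_{\emptyset\ne S\subseteq T_k}U_S,\qquad u_k^\pm=\frac\beta2\operatorname{sign}(Y_k\pm c).$$
Set $u_k^\pm=0$ for $k\notin K$. All entries lie in an interval of length $\beta$, so the pointwise heterogeneity bound holds.

*The means are separated.* Each $Y_k$ has variance $v=(1+1/b)^b-1\in[1,e-1]$, so its density exceeds $0.3$ on $[-c,c]$. Let $s^\pm=\frac1M\sum_{k\in K}\operatorname{sign}(Y_k\pm c)$. Since $|K|\ge M/2$, we have $\pm\mathbb Es^\pm\ge0.3c$.

If $|T_k\cap T_{k'}|=j$, the correlation of $Y_k$ and $Y_{k'}$ is $((1+1/b)^j-1)/v$. By convexity, this is at most $j/b$. The Hermite expansion shows that the covariance of the two signs is at most this correlation. Also, $\sum_{k\ne k'}|T_k\cap T_{k'}|\le Nr^2$. Therefore
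$$\operatorname{Var}s^\pm\le\frac1M+\frac{Nr^2}{bM^2}\le\frac{2d}N.$$
Chebyshev's inequality gives, for each sign,
$$\Pr(\pm s^\pm<0.1c)\le\frac{1600d^2}{\alpha^2N}\le0.32.\tag{6}$$

*The cell counts are close.* Let $\Phi_i^\pm\in\mathbb R^Q$ be the indicator vector of the cell containing the message of device $i$ under $u^\pm$. Put $H^\pm=\sum_i\Phi_i^\pm$. If device $i$ holds $k\in K$, then
$$Y_k\pm c=(U_{\{i\}}\pm c)+\sum_{\emptyset\ne S\subseteq T_k\setminus\{i\}}(U_S+U_{S\cup\{i\}}).$$
Hence Lemma 4 applies to both families. Moreover, $\Phi_i^+$ and $\Phi_i^-$ are the same function, evaluated with $U_{\{i\}}$ shifted by $c$ and by $-c$. Consequently,
$$\tfrac12\|\mathbb E_i\Phi_i^+-\mathbb E_i\Phi_i^-\|_1\le d_{\rm TV}\big(\mathcal N(c,1/b),\mathcal N(-c,1/b)\big)\le c\sqrt{2b/\pi}\le0.2\alpha.$$
Using Lemma 4, $\|\cdot\|_1\le\sqrt Q\|\cdot\|$ and $2b(b+1)\le12d^2$, we obtain
$$\mathbb E\,\tfrac12\|H^+-H^-\|_1\le\sqrt{12d^2QN}+0.2\alpha N\le0.25\alpha N.\tag{7}$$

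*The attack.* By (6), (7) and Markov's inequality, with probability at least $1-0.64-0.25>0$ we have
$$s^+\ge0.1c,\qquad s^-\le-0.1c,\qquad\tfrac12\|H^+-H^-\|_1\le\alpha N.$$
Fix such an outcome. Under $u^+$, the attacker replaces at most $\alpha N$ messages by elements of $\mathcal Z$ so that the counts become $H^-$. Under $u^-$, it does nothing. By Definition 2, Lemma 3 applies with $\varepsilon=\beta c/20$, and $\varepsilon^2\ge\alpha^2\beta^2/(12800d)$. ∎

**Remark 4.** Random identities, as in [1], do not let the server tell these two configurations apart. Reorder the devices in one configuration so that the cells agree outside a set $J$ with $|J|\le\alpha N$. For each honest device in $J$, the attacker inserts that device's message from the other configuration. It fills its remaining slots with a fixed message. The received counts then have the same distribution under $u^+$ and $u^-$.

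**Corollary 1 (Optimal solution error).** Let $\alpha\le1/3$, let $d\ge2$ divide $N$, and let
$$4\sqrt D/\alpha+1\le Q\le\frac{\alpha^2N}{5000d^2}.$$
Let $\mathcal E^*$ be the infimum of the solution error over all $M$ and all schemes with replication factor $d$ and resolution $Q$. The following hold with absolute constants.

1. If $d\ge1/\alpha$, then $\mathcal E^*=\Theta(\alpha^2\beta^2/d)$ under either form of Assumption 2.
2. Under Assumption 2(b), for every $d$, $\mathcal E^*$ is $\Omega(\alpha^2\beta^2/d)$ and $O(\alpha^2\beta^2\log^5(1/\alpha)/d)$.

*Proof.* Theorem 2 gives the lower bounds. For $\alpha\le1/24$, use Theorem 1 with rounding and the projected mean. Lemma 1 gives part 1, and Lemma 2 gives part 2 when $d\ge128m^5$.

For part 2 with $d<128m^5$, take $\tau=2\beta$, let $\mathbf z_i$ be the projection of $\boldsymbol\mu_i$ onto the ball of radius $4\beta$, and put $\mathbf G=\bar{\mathbf z}$. If $\|\bar{\mathbf g}\|\le3\beta$, then $\mathbf G=\bar{\mathbf g}$ and (4) holds. Otherwise, $\mathbf G$ is within $\beta$ of the projection of $\bar{\mathbf g}$, so $\langle\mathbf G,\bar{\mathbf g}\rangle\ge\tau\|\bar{\mathbf g}\|$. In this case the $\boldsymbol\mu_i$ have nonnegative inner products with each other. Both $\mathbf G$ and $\bar{\mathbf g}-\mathbf G$ are nonnegative combinations of them, so $\langle\mathbf G,\bar{\mathbf g}\rangle\ge\|\mathbf G\|^2$. Thus (4) holds again, and the error is $O(\alpha^2\beta^2)=O(\alpha^2\beta^2m^5/d)$.

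For $1/24<\alpha\le1/3$, send $\boldsymbol\mu_i$ and use the coordinate-wise median. In each coordinate, at least $(1/2-\alpha)N$ honest values are at least as far from $\bar{\mathbf g}$ as the median is. By (10) in Appendix A, $\|\hat{\mathbf g}^t-\bar{\mathbf g}\|^2\le6\beta^2/d$. With $\gamma=1/L$, each step lowers $F$ by at least $(\|\bar{\mathbf g}\|^2-6\beta^2/d)/(2L)$. The solution error is therefore at most $6\beta^2/d=O(\alpha^2\beta^2/d)$. ∎

## V. Numerical Example

The following example is evaluated in closed form; no experiments were run. Let $D=1$, use a 4-wise balanced allocation, and place $\alpha q$ Byzantine devices in each layer. If subset $k$ has $n_k$ Byzantine holders, set
$$g_k=\lambda(n_k-\alpha d)+\lambda\alpha,\qquad\lambda=\frac\beta{\sqrt{d\alpha(1-\alpha)}}.$$
The mean-square heterogeneity is $\beta^2$, and the global gradient is $\lambda\alpha$.

Every honest device has $\mu_i=0$. With the encoder of [1], every RBA rule therefore returns zero. The overlaps still carry information: for an honest device $i$, the difference $\mu_{ij}-\mu_i$ equals $-\lambda\alpha$ when $j$ is honest and $\lambda(1-\alpha)$ when $j$ is Byzantine. With (2), every honest device sends
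$$z=(1-\alpha)\psi(\lambda\alpha)-\alpha\psi(\lambda(1-\alpha)).$$

Take $\alpha=0.01$, $d=100$, $\beta=1$ and $\tau^2=0.06$. The global gradient is about $0.01005$, and $z\approx0.00756$. Every RBA rule now returns about three quarters of the gradient.

## VI. Conclusions

Nonlinear encoding lets a server that only aggregates reach a solution error of order $\alpha^2\beta^2/d$. In large systems, no memoryless scheme of bounded resolution does better. The method uses the overlaps of the allocation to estimate the bias of clipping, at no extra cost in communication.

The constants are large, so the improvement is asymptotic in $\alpha$. The constructions also need many subsets, and the order-$m$ encoder is mainly of theoretical interest. Theorem 2 does not cover servers that use identities or memory. For $d<1/\alpha$, the logarithmic gap under Assumption 2(b) and the optimal order under Assumption 2(a) remain open.

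## Appendix A: Proof of Lemma 1

We first bound the derivatives of $\psi$. For $\tau=1$, it is the gradient of $\varphi(\mathbf v)=\sqrt{1+\|\mathbf v\|^2}$. By Banach's theorem [21], a symmetric multilinear form on a Euclidean space attains its norm with all arguments equal. It therefore suffices to differentiate $\varphi$ along unit-speed lines, where it has the form $\sqrt{c^2+s^2}$ with $c\ge1$.

The third derivative has absolute value $3c^2|s|(c^2+s^2)^{-5/2}<1$. The second derivative is $c^2(c+\mathrm is)^{-3/2}(c-\mathrm is)^{-3/2}$, and Leibniz's rule bounds its $j$-th derivative by $(j+2)!/2$. After rescaling, the derivatives of $\psi$ satisfy
$$\|\psi\|\le\tau,\qquad\|\psi''\|\le1/\tau,\qquad\|\psi^{(p)}\|\le\tfrac12(p+1)!\,\tau^{1-p}\quad(p\ge1).\tag{8}$$
Direct differentiation also gives
$$(1+\|\mathbf v\|^2/\tau^2)^{-3/2}I\preceq\psi'(\mathbf v)\preceq I.\tag{9}$$
The bound $\|\mathbf z_i\|\le2\tau$ is immediate from (8).

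For a nonempty set $W$ of layers and uniform $k$, define the Hoeffding component
$$\mathbf g^W=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}\,\mathbb E[\mathbf g_k\mid h_a(k),\,a\in W'].$$
When these coordinates are independent, $\mathbf g^W$ is the orthogonal projection of $\mathbf g_k$ onto the functions of $(h_a)_{a\in W}$ that average to zero in each argument. The spaces for distinct sets $W_1,W_2$ are orthogonal whenever the coordinates in $W_1\cup W_2$ are independent.

The components of orders one and two take the values
$$\boldsymbol\xi_i=\boldsymbol\mu_i-\bar{\mathbf g},\qquad\boldsymbol\eta_{ij}=\boldsymbol\mu_{ij}-\boldsymbol\mu_i-\boldsymbol\mu_j+\bar{\mathbf g}.$$
By 4-wise balance and Bessel's inequality,
$$d\,\operatorname{avg}_i\|\boldsymbol\xi_i\|^2+\binom d2\operatorname{avg}_{i,j}\|\boldsymbol\eta_{ij}\|^2\le\beta^2,\tag{10}$$
where pairs range over devices in distinct layers.

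Put $\Psi(\mathbf v)=\operatorname{avg}_i\psi(\mathbf v+\boldsymbol\xi_i)$ and $\mathbf G=\Psi(\bar{\mathbf g})-\Psi(0)$. Since $\boldsymbol\mu_{ij}-\boldsymbol\mu_i=\boldsymbol\xi_j+\boldsymbol\eta_{ij}$,
$$\mathbf G-\bar{\mathbf z}=\operatorname{avg}_{i,j}\big[\psi(\boldsymbol\xi_j+\boldsymbol\eta_{ij})-\psi(\boldsymbol\xi_j)\big].$$
For fixed $j$, the vectors $\boldsymbol\eta_{ij}$ average to zero over $i$. The linear Taylor terms therefore cancel, and (8) and (10) give
$$\|\mathbf G-\bar{\mathbf z}\|\le\frac{\operatorname{avg}_{i,j}\|\boldsymbol\eta_{ij}\|^2}{2\tau}\le\frac{\beta^2}{\tau d(d-1)}\le\theta\tau.$$

Next, $\mathbf G=J\bar{\mathbf g}$ with $J=\int_0^1\Psi'(w\bar{\mathbf g})\,dw$. By (9), $0\preceq J\preceq I$, so $\langle\mathbf G,\bar{\mathbf g}\rangle\ge\|\mathbf G\|^2$.

Finally, the $\boldsymbol\xi_i$ have mean zero and mean square at most $\tau^2/4$. With $s=\|\bar{\mathbf g}\|$, (9) and Jensen's inequality give
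$$\langle\mathbf G,\bar{\mathbf g}\rangle\ge s\int_0^s\Big(\frac54+\frac{w^2}{\tau^2}\Big)^{-3/2}dw=\frac{4s^2}{5\sqrt{5/4+s^2/\tau^2}}\ge\frac8{15}\Gamma(\bar{\mathbf g}).\qquad∎$$

## Appendix B: Proof of Lemma 2

The last inequality in (4) is immediate for $\mathbf G=\psi(\bar{\mathbf g})$. Put $\mathbf y_0=\psi(\bar{\mathbf g})$ and $\mathbf y_l=\operatorname{avg}_i\mathbf y_{i,l}$, and let $\Delta$ be the forward difference in $l$. From (3),
$$\bar{\mathbf z}=\mathbf y_0-(-\Delta)^m\mathbf y_0,\qquad\mathbf z_i=\sum_{n=0}^{m-1}(-\Delta)^n\mathbf y_{i,1}.$$
It suffices to show that $\|\Delta^m\mathbf y_0\|\le2^{-m}\tau$ and that $\|\Delta^n\mathbf y_{i,1}\|\le2^{-n}\tau$ for $n<m$. The case $n=0$ follows from (8).

The subsets of device $i$, with the other $d-1$ layers, form a $(2m-1)$-wise balanced allocation. Its sequence $\mathbf y_0,\mathbf y_1,\dots$ is $\mathbf y_{i,1},\mathbf y_{i,2},\dots$. Both bounds therefore follow from one claim.

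*Claim.* Let $1\le n\le m$. Consider a $2n$-wise balanced allocation with $d'\ge n+d/2$ layers, whose gradients all lie within $\beta$ of a fixed vector. Then $\|\Delta^n\mathbf y_0\|\le2^{-n}\tau$.

Put $\delta=\sqrt{2m/d}$, so that $\tau=8m^2\delta\beta\le\beta$. Draw devices $X_1,\dots,X_n$ uniformly from distinct layers. For $S\subseteq[n]$, write $\boldsymbol\mu_S$ for the average gradient of the subsets shared by $(X_s)_{s\in S}$. For disjoint $U,S\subseteq[n]$, define
$$\mathbf D(U\mid S)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\boldsymbol\mu_{S\cup V}.$$

*Step 1: one difference.* For nonempty $U$ and $S\subseteq O\subseteq[n]$, we show that
$$\mathbb E\big[\|\mathbf D(U\mid S)\|\ \big|\ X_O\big]\le2^{|U\cap O|}\beta\,\delta^{|U\setminus O|}.\tag{11}$$
Let $W=U\setminus O$. If $W$ is empty, subtract the fixed vector from each of the $2^{|U|}$ terms and use the triangle inequality.

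Otherwise, $\mathbf D(U\mid S)$ is a signed sum of $2^{|U\cap O|}$ terms $\mathbf D(W\mid S')$ with $S'\subseteq O$. Fix $X_O$ and restrict the data to the subsets shared by $X_{S'}$. Then $\mathbf D(W\mid S')$ is a Hoeffding component of the restricted data, evaluated at a uniform point. Its set of layers is a uniform $|W|$-subset of the $d'-|O|$ unused layers. These components are orthogonal because $|S'|+2|W|\le2n$. Bessel's inequality bounds the conditional second moment by
$$\beta^2\Big/\binom{d'-|O|}{|W|}\le\beta^2\delta^{2|W|},$$
which proves (11).

*Step 2: products.* Let $U_1,\dots,U_p$ partition $[n]$, and let $S_j\subseteq[n]\setminus U_j$. We show that
$$\mathbb E\prod_{j=1}^p\|\mathbf D(U_j\mid S_j)\|\le(2p\delta)^n\beta^p.\tag{12}$$
Start with $O_0=\emptyset$ and expand the factors in order by Möbius inversion:
$$\mathbf D(U_j\mid S_j)=\sum_{V_j\subseteq S_j\setminus O_{j-1}}\mathbf D(U_j\cup V_j\mid S_j\cap O_{j-1}).$$
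In the term indexed by $V_j$, continue with $O_j=O_{j-1}\cup U_j\cup V_j$. The sets $V_j$ are disjoint and $V_p$ is empty, so the triangle inequality produces at most $p^n$ products.

In each product, factor $j$ depends only on $X_{O_j}$. By (11), its conditional mean given $X_{O_{j-1}}$ is at most $2^{|U_j|}\beta\delta^{|O_j\setminus O_{j-1}|}$. Taking conditional expectations from the last factor to the first bounds the expected product by $2^n\beta^p\delta^n$. This proves (12).

*Step 3: the chain rule.* Let $\boldsymbol\mu(\mathbf t)$ be the multilinear extension of $S\mapsto\boldsymbol\mu_S$ to $[0,1]^n$. By the fundamental theorem of calculus and Faà di Bruno's formula,
$$\begin{aligned}\Delta^n\mathbf y_0&=\mathbb E\sum_{S\subseteq[n]}(-1)^{n-|S|}\psi(\boldsymbol\mu_S)\\&=\mathbb E\int_{[0,1]^n}\sum_{\{U_1,\dots,U_p\}}\psi^{(p)}(\boldsymbol\mu(\mathbf t))\big[\partial_{U_1}\boldsymbol\mu(\mathbf t),\dots,\partial_{U_p}\boldsymbol\mu(\mathbf t)\big]\,d\mathbf t,\end{aligned}$$
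where the last sum runs over the partitions of $[n]$.

Each $\partial_U\boldsymbol\mu(\mathbf t)$ is a convex combination of the vectors $\mathbf D(U\mid S)$, with weights depending only on $\mathbf t$. Hence (8) and (12) apply. The sum of $p!$ over all partitions counts the ordered partitions, so it is at most $n^n$. Using $\tau\le\beta$, we conclude that
$$\|\Delta^n\mathbf y_0\|\le\tau\,\frac{n+1}2\,n^n\Big(\frac{2n\delta\beta}\tau\Big)^n\le\tau\Big(\frac{4n^2\delta\beta}\tau\Big)^n\le2^{-n}\tau.\qquad∎$$

## Appendix C: Proof of Lemma 3

Translate so that $\mathbf x^0=0$. For $\ell>0$, let $\chi(s)=s$ for $s\ge0$ and $\chi(s)=\ell(e^{s/\ell}-1)$ for $s<0$. Then $\chi\ge-\ell$, $0<\chi'\le1$, and $\chi'$ is $1/\ell$-Lipschitz.

Suppose that both outputs have a nonpositive first coordinate. Take $f_k(\mathbf x)=u_k^+\chi(x_1)$. For large $\ell$, Assumptions 1–3 hold. On the half-space $x_1\ge0$ the gradients equal $u_k^+\mathbf e_1$, so the same attack produces the same output in every iteration. By (1), the iterates stay in this half-space, where $\|\nabla F\|\ge\varepsilon$.

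If both first coordinates are positive, use $f_k(\mathbf x)=-u_k^-\chi(-x_1)$ and the half-space $x_1\le0$. ∎

## Appendix D: Proof of Lemma 4

Put $Z_S=b^{|S|/2}U_S$ and $p=1/(b+1)$. Expand $\Phi_i$ in orthonormal Hermite polynomials of $(Z_S)$, with coefficients $\hat\Phi_i(\nu)\in\mathbb R^Q$. For a multi-index $\nu$, let $|\nu|=\sum_S\nu_S$ and $n_i(\nu)=\sum_{S\ni i}\nu_S$.

The function $\Phi_i-\mathbb E_i\Phi_i$ consists of the terms with $n_i(\nu)\ge1$. Also, $\sum_in_i(\nu)\le b|\nu|$. The Cauchy–Schwarz inequality with weights $n_i(\nu)$ gives
$$\Big\|\sum_{i:\,n_i(\nu)\ge1}\hat\Phi_i(\nu)\Big\|^2\le2b\sum_i\frac{|\nu|}{n_i(\nu)+1}\|\hat\Phi_i(\nu)\|^2.\tag{13}$$

Fix $i$. By hypothesis, $\Phi_i$ is a function of the independent standard Gaussians
$$W_\emptyset=Z_{\{i\}},\qquad W_S=\sqrt{1-p}\,Z_S+\sqrt p\,Z_{S\cup\{i\}}.$$
The orthonormal Hermite polynomials $\mathrm h_n$ satisfy
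$$\mathrm h_n(\sqrt{1-p}\,x+\sqrt p\,y)=\sum_{l=0}^n\sqrt{\tbinom nl p^l(1-p)^{n-l}}\ \mathrm h_{n-l}(x)\,\mathrm h_l(y).$$
Thus a Hermite term in $W$ with multi-index $\lambda$ splits into terms in $Z$ with $|\nu|=|\lambda|$. The pairs $\{S,S\cup\{i\}\}$ are disjoint, so different $\lambda$ give disjoint sets of $\nu$.

The squared coefficients of this splitting form a probability distribution. Under it, $n_i(\nu)$ has the law of $\lambda_\emptyset+\operatorname{Bin}(|\lambda|-\lambda_\emptyset,p)$, which stochastically dominates $\operatorname{Bin}(|\lambda|,p)$. Since
$$\mathbb E\frac1{1+\operatorname{Bin}(n,p)}\le\frac1{(n+1)p},$$
Parseval's identity gives
$$\sum_\nu\frac{|\nu|}{n_i(\nu)+1}\|\hat\Phi_i(\nu)\|^2\le(b+1)\,\mathbb E\|\Phi_i\|^2.$$
Summing (13) over $\nu$ proves the lemma. ∎

## References

[1] C. Li, M. Xiao, and M. Skoglund, "Coded robust aggregation for distributed learning under Byzantine attacks," arXiv:2506.01989, 2025.

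[2] X. Dong, Z. Wu, Q. Ling, and Z. Tian, "Byzantine-robust distributed online learning: Taming adversarial participants in an adversarial environment," *IEEE Trans. Signal Process.*, 2024.

[3] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," *ICML*, 2021.

[5] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[6] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[7] S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Byzantine machine learning made easy by resilient averaging of momentums," *ICML*, 2022.

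[8] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," *ICML*, 2018.

[9] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," arXiv:2401.02380, 2024.

[10] S. Rajput, H. Wang, Z. Charles, and D. Papailiopoulos, "DETOX: A redundancy-based framework for faster and more robust gradient aggregation," *NeurIPS*, 2019.

[11] K. Konstantinidis and A. Ramamoorthy, "ByzShield: An efficient and robust system for distributed training," *MLSys*, 2021.

[12] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," arXiv:1707.03858, 2017.

[13] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[14] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," arXiv:1905.05383, 2019.

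[15] C. Li, Y. Allouah, R. Guerraoui, M. Skoglund, and M. Xiao, "Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding," arXiv:2603.28780, 2026.

[16] B. Efron, "Bootstrap methods: Another look at the jackknife," *Ann. Statist.*, 1979.

[17] W. R. Schucany, H. L. Gray, and D. B. Owen, "On bias reduction in estimation," *J. Amer. Statist. Assoc.*, 1971.

[18] J. Jiao and Y. Han, "Bias correction with jackknife, bootstrap, and Taylor series," *IEEE Trans. Inf. Theory*, 2020.

[19] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

[20] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, 2007.

[21] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, 1938.
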